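# The Price of Symmetry in Structural Learning of Graphical Models via Pseudo-likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regularized pseudo-likelihood removes the asymmetry of neighborhood selection by giving the two regressions of each edge a common coefficient. We ask how much edge selection consistency this constraint costs. We answer the question on forests, where nodewise regression succeeds at every interaction strength. For binary forests with maximum degree $d$, interactions at most $\beta$ and arbitrary node potentials, the symmetric estimator has a sharp worst-case threshold at $d\beta^2=\log d+O(\log\log d)$. Below it, every forest is recovered with no irrepresentability assumption. Above it, some forests defeat all tuning parameters, and integrating identical classes does not help. For Gaussian forests the threshold has the different order $d^{-1/4}$. Both thresholds disappear if the two natural parameters of an edge are grouped instead of equated.

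**Keywords** Data integration · Group lasso · Irrepresentability · Pseudo-likelihood · Sharp threshold

## 1 Introduction

Undirected graphical models describe conditional dependence among features, and their edges are often estimated by regressing each feature on the others. Meinshausen and Bühlmann [11] developed this approach for Gaussian data, and Ravikumar et al. [12] for binary data. The two regressions that concern an edge may disagree about its presence. A popular remedy is to sum the regression losses into a pseudo-likelihood (PL) [2] with one penalized parameter per edge. Höfling and Tibshirani [5] did so for binary data, and Lee and Hastie [6] for categorical and Gaussian mixtures. Liu and Zhang [9] extended the construction to mixed exponential families observed in several classes, with symmetric edge recovery as a main motivation.

The true parameters are symmetric, so the constraint looks harmless. However, the consistency theorems for lasso-type PL [6, 9, 16] assume irrepresentability of the Hessian of the summed loss, whose inverse links all the regressions. Our question is whether, and from what interaction strength on, the constraint can destroy a graph that every separate regression recovers. Forests isolate this effect, because the nodewise condition holds on them automatically. Bento and Montanari [1] showed that regularized logistic regression recovers ferromagnetic Ising trees at every temperature.

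The closest earlier comparison is due to Lin et al. [8]. They revisited a four-node Gaussian example with cycles from Meinshausen [10], and found that symmetric PL methods need a stronger condition there than neighborhood selection. Ravikumar et al. [13] evaluated the corresponding condition for the graphical lasso on a star. To our knowledge, the range of consistency of symmetric PL has not been determined on forests, and its dependence on the degree has not been noticed.

In this paper we show that the critical interaction strength for binary forests is $(1+o(1))\sqrt{(\log d)/d}$. For Gaussian forests, the critical correlation lies between $d^{-1/4}/5$ and $3d^{-1/4}$ when $d$ is large. Thus symmetric PL can fail on an acyclic graph whose interactions are all arbitrarily weak, and the scale of failure depends on the type of the variables. We also show that a paired group penalty [4, 14], applied to the natural parameters, gives a symmetric graph under the nodewise condition alone.

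Sect. 2 describes the models and the estimator, and Sect. 3 states the thresholds. The paired estimator is treated in Sect. 4. Sect. 5 illustrates the mechanism, and Sect. 6 concludes.

## 2 Structural Learning of Forests by Symmetric Pseudo-likelihood

### 2.1 Pairwise Exponential Forests

We consider models with scalar edge potentials,

$$
\mathcal P(x;\Theta)\propto\exp\Big\{\sum_r\theta_rx_r+\frac12\sum_r\theta_{rr}x_r^2+\sum_{r<s}\theta_{rs}x_rx_s+\sum_rC_r(x_r)\Big\},\tag{1}
$$

where $\theta_{rr}$ is present only for Gaussian nodes. Binary variables are coded as $\pm1$. There are $p$ vertices, the true parameter is $\Theta^*$, and its edge set is $E$. We write $\mathcal N(r)$ for the neighborhood of $r$ and $\sigma_r^2=\operatorname{Var}(x_r)$.

A *binary $(d,\beta)$-forest* is a binary model whose graph is acyclic with maximum degree at most $d$, and which has $|\theta^*_{rs}|\le\beta$. Its node potentials are unrestricted. A *Gaussian $(d,\beta)$-forest* is defined likewise, with $\beta$ bounding the absolute correlation of adjacent variables.

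### 2.2 Data Integration Through Symmetric PL

Let $\ell_r$ be the average negative conditional log-likelihood of $x_r$, and let $\ell=\sum_r\ell_r$. Given $K$ classes with $n$ independent observations each, the estimator of [9] minimizes

$$
\frac1K\sum_{k=1}^K\ell^{(k)}(\Theta^{(k)})+\lambda\sum_{r<s}\hat w_{rs}\Big[\frac{1-\alpha}K\sum_k|\theta_{rs}^{(k)}|+\alpha\Big(\frac1K\sum_k(\theta^{(k)}_{rs})^2\Big)^{1/2}\Big].\tag{2}
$$

Here $\hat w_{rs}=\hat\omega_r\hat\omega_s$. For raw statistics, $\hat\omega_r=1$. Standardizing the statistics, as recommended in [9], amounts to taking $\hat\omega_r$ to be the pooled sample standard deviation. The population values are denoted by $\omega_r$ and $w_{rs}$. For $K=1$, problem (2) is the usual lasso-penalized PL.

## 3 Consistency of Edge Recovery

### 3.1 Notation and Assumptions

Fix a class. Let $Q=\mathbb E\nabla^2\ell(\Theta^*)$, and let $S$ index the true edges and all node potentials. Vectors on $E$ are extended by zero to $S$. Put

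$$
\gamma=\max_{e\notin E}\ \max_{|f|\le w}\frac{|Q_{eS}Q_{SS}^{-1}f|}{w_e},\qquad \gamma_e=\frac{Q_{eS}Q_{SS}^{-1}z}{w_e},\tag{3}
$$

where $f$ ranges over vectors on $E$, the inequality is entrywise, and $z_{rs}=w_{rs}\operatorname{sign}\theta^*_{rs}$.

These quantities have a local description. Let $H^r$ be the Schur complement obtained from $\mathbb E\nabla^2\ell_r(\Theta^*)$ by eliminating the node potentials of $r$. For a vector $u$ on $E$, define

$$g_{r\to t}=\sum_{s\in\mathcal N(r)}H^r_{ts}u_{rs}.$$

The node potentials of $r$ occur only in $\ell_r$. Hence the edge part $u$ of $Q_{SS}^{-1}f$ is the solution of

$$
g_{r\to s}+g_{s\to r}=f_{rs},\qquad (r,s)\in E,\tag{4}
$$

and for a non-edge $e=(r,t)$,

$$
Q_{eS}Q_{SS}^{-1}f=g_{r\to t}+g_{t\to r}.\tag{5}
$$

In a forest, let $s$ be the neighbor of $r$ on the path to $t$. Suppose that $\mathbb E(x_t\mid x_s)$ is affine with slope $b_{t|s}$, as it is when $x_s$ is binary or the model is Gaussian. Then

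$$
g_{r\to t}=b_{t|s}\,g_{r\to s}.\tag{6}
$$

Indeed, on the active coordinates, the rows of $\mathbb E\nabla^2\ell_r$ for $\theta_{rt}$, $\theta_{rs}$ and $\theta_r$ are $\mathbb E(x_t\psi)$, $\mathbb E(x_s\psi)$ and $\mathbb E\psi$, for a single vector function $\psi$ of $x_{\mathcal N(r)}$. The Markov property gives $\mathbb E(x_t\mid x_{\mathcal N(r)})=\mathbb E(x_t\mid x_s)$, and the Schur complement removes the constant term. The same argument gives $g_{r\to t}=0$ across components.

We make no irrepresentability assumption in Sect. 3.2. The following condition is needed only when the model changes with $n$.

**Assumption 1** (*Nondegeneracy*) The values $d$ and $\beta$ are fixed. The nonzero $|\theta_{rs}^*|$ and all $\sigma_r$ are bounded away from zero, uniformly in $n$ and in the class.

### 3.2 Threshold Results

Suppose that all $K$ classes follow one model. Let $\mathcal R_n$ be the event that, for some $\lambda\ge0$ and $\alpha\in[0,1]$, some minimizer of (2) has edge set $E$ in every class. Its probability bounds the success probability of every tuning rule, including a rule that knows the true graph.

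**Proposition 1** (*Binary forests*) *Fix $K\ge1$, and use either raw or standardized statistics. There is an absolute constant $C_0$ for which the following hold.*

1. *Fix $\alpha\in[0,1)$, let $d$ be sufficiently large given $(K,\alpha)$, and suppose that*
$$d\beta^2\le\log d-9\log\log d.$$
*Let the classes follow any binary $(d,\beta)$-forests, possibly different, that satisfy Assumption 1. If $\lambda\to0$ and $\lambda\sqrt{n/\log p}\to\infty$, then with probability tending to one, (2) has a unique minimizer and it recovers all $K$ edge sets.*

2. *Let $d$ be sufficiently large, and suppose that*
$$d\beta^2\ge\log d+C_0\log\log d.$$
*For every $\varepsilon>0$ there is a binary $(d,\beta)$-forest, with zero node potentials and positive interactions, such that $\limsup_n\Pr(\mathcal R_n)\le\varepsilon$.*

Near the threshold, the proof shows that the largest value of $\gamma$ over binary $(d,\beta)$-forests is $\beta e^{d\beta^2/2}$, up to powers of $1+d\beta^2$. Part 2 does not contradict the theorems of [9]. It shows that their irrepresentability assumption can fail on weakly coupled forests.

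**Proposition 2** (*Gaussian forests*) *Let $K=1$, and use standardized statistics.*

1. *If $\beta\le d^{-1/4}/5$, every Gaussian $(d,\beta)$-forest has $\gamma\le4/5$. Each fixed such forest is recovered with probability tending to one when $\lambda\to0$ and $\lambda\sqrt n\to\infty$.*

2. *If $d$ is sufficiently large and $\beta\ge3d^{-1/4}$, then for every $\varepsilon>0$ some Gaussian $(d,\beta)$-forest has $\limsup_n\Pr(\mathcal R_n)\le\varepsilon$.*

All proofs are given in the Supplementary Information below.

## 4 A Symmetric Estimator Without a Threshold

A symmetric graph does not require symmetric coefficients. Let $K=1$, give each regression its own natural parameters $\theta_{r\to s}$, and minimize

$$
\sum_r\ell_r\big(\theta_r,\theta_{rr},\{\theta_{r\to s}\}_{s\ne r}\big)+\lambda\sum_{r<s}\hat w_{rs}\Big(\frac{\theta_{r\to s}^2+\theta_{s\to r}^2}2\Big)^{1/2}.\tag{7}
$$

An edge is selected when its pair is nonzero. This penalty is the paired group lasso of Friedman et al. [4]. Voorman et al. [14] analyzed an additive-model version under a condition involving its subgradient. Our addition is the observation that the two natural parameters agree at the truth. The subgradient therefore divides evenly, and the condition reduces to the nodewise quantities

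$$
\gamma_{r\to t}=w_{rt}^{-1}H^r_{t,\mathcal N(r)}\big(H^r_{\mathcal N(r),\mathcal N(r)}\big)^{-1}(z_{rs})_{s\in\mathcal N(r)}.
$$

**Assumption 2** (*Regularity*) The model is fixed and has finite variances. Each $\ell_r$ has a score with finite variance and a positive definite population Hessian. At parameters near the truth with the true support, the second and third derivatives of the single-observation loss are dominated by an integrable function.

Binary and nonsingular Gaussian models satisfy this assumption.

**Proposition 3** *Consider a model (1) on any graph that satisfies Assumption 2. Suppose that $\gamma_{r\to t}^2+\gamma_{t\to r}^2<2$ for every non-edge. If $\lambda\to0$ and $\lambda\sqrt n\to\infty$, then (7) recovers $E$ with probability tending to one.*

*With standardized statistics, the condition holds for all degrees and interaction strengths on Gaussian forests, and on mixed forests whose vertices of degree at least two are binary.*

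In particular, the usual nodewise condition $|\gamma_{r\to t}|<1$ is sufficient.

## 5 Illustration of the Mechanism

Equation (4) says that the two endpoints of an edge share its penalty. Under (7), each takes one half. Under (2), the shares depend on the curvatures of all the regressions.

Consider the binary path $1-2-3$ with zero node potentials and both interactions equal to $\beta$, and let $\tau=\tanh\beta$. By symmetry, $u$ has a single value, and

$$
g_{1\to2}=(1-\tau^2)u,\qquad g_{2\to1}=\frac{(1-\tau^2)^2}{1+\tau^2}\,u.
$$

Thus a leaf takes the share $(1+\tau^2)/2$, and $\gamma_{13}=\tau+\tau^3$. This exceeds one once $\tau>0.6823\ldots$, whereas the nodewise quantity is $\tau<1$.

At weak interactions, failure requires shares far outside $[0,1]$. They arise in a tree whose degrees increase linearly away from the root. The outer regressions have small curvature, so their coefficients are shrunk heavily. A regression of high degree is least sensitive to a common rescaling of its coefficients, so it passes most of this shrinkage to its parent edge. The equality constraint then hands it to the next regression. After order $\log d$ levels, it reaches a root of large curvature and creates a false edge between the root's two neighbors.

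## 6 Conclusion and Discussion

Equating the two coefficients of an edge limits consistent recovery of forests to interactions of size $\sqrt{(\log d)/d}$ for binary data, and to correlations of order $d^{-1/4}$ for Gaussian data. Grouping the coefficients removes both limits and keeps the problem convex.

The thresholds are worst-case statements about the support of the minimizer of (2). They do not concern thresholded or nonconcave variants [16], or methods that assume a tree [3]. The binary counterexample has $d^{O(\log d)}$ vertices, and both counterexamples use one weak isolated edge to exclude large $\lambda$. The coefficient of $\log\log d$, the exact Gaussian constant, and the thresholds for count variables remain open.

## Supplementary Information

We use the following *comparison principle*. If a matrix $L$ has nonpositive off-diagonal entries, $U>0$, $LU>0$ and $Lu\le LU$, then $u\le U$. Otherwise, at an index where $u_i/U_i$ attains its maximum $c>1$, we would have $(Lu)_i\ge c(LU)_i>(LU)_i$.

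### S1 From Irrepresentability to Edge Recovery

The two lemmas in this section adapt standard arguments: the primal-dual witness method [15], its fixed point form [13], and the converse in [7, 15].

**Lemma 1** *Consider a fixed Gaussian model with unit variances, or binary models of degree at most $d$ under Assumption 1. Suppose that in every class $\sqrt K\gamma$ is bounded by a constant smaller than $1-\alpha$, and the absolute row sums of $Q_{SS}^{-1}$ are at most a constant $\Gamma$. If $\lambda\to0$ and $\lambda\sqrt{n/\log p}\to\infty$, then with probability tending to one, (2) has a unique minimizer, with the true edge sets.*

*Proof* Let $R=2\Gamma\sqrt K$. Uniformly over $\Delta$ supported on $S$ with $\|\Delta\|_\infty\le R\lambda$,

$$
\|\nabla\ell(\Theta^*+\Delta)-Q\Delta\|_\infty=o_P(\lambda).\tag{8}
$$

For a fixed model this follows from Taylor's theorem, the law of large numbers and the central limit theorem. In the binary case, each gradient coordinate depends on at most $2(d+1)$ coordinates of $\Delta$ and has bounded derivatives. Hoeffding's inequality and a union bound over the entries of the gradient and Hessian at $\Theta^*$ then give (8). Likewise, $\hat w_e/w_e\to1$ uniformly in probability.

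On a true edge of class $k$, the derivative of the penalty in (2) is $\lambda\zeta_e^{(k)}/K$, where

$$
\zeta^{(k)}_e=\hat w_e\Big[(1-\alpha)\operatorname{sign}\theta_e^{(k)}+\alpha\sqrt K\,\theta^{(k)}_e\Big/\Big(\sum_l(\theta_e^{(l)})^2\Big)^{1/2}\Big].
$$

This is continuous on the cube $\max_k\|\Delta^{(k)}\|_\infty\le R\lambda$, and $|\zeta_e^{(k)}|\le\sqrt K\hat w_e$. Apply in every class the map

$$\Delta\mapsto\Delta-Q_{SS}^{-1}\{\nabla_S\ell(\Theta^*+\Delta)+\lambda\zeta\}.$$

By (8) and $w\le1$, it sends the cube into itself with probability tending to one. Brouwer's theorem gives a stationary point of the restricted problem at which all true edges are nonzero. For a non-edge of class $k$, this point satisfies

$$|\nabla_e\ell^{(k)}|\le\lambda w_e\{\sqrt K\gamma+o_P(1)\}<(1-\alpha)\lambda\hat w_e,$$

so it minimizes (2).

A differentiable convex loss has the same gradient at all minimizers. The strict inequality therefore makes every minimizer vanish on the non-edges. The restricted empirical Hessian differs from $Q_{SS}$ by $o_P(1)$ in maximum row sum. It is thus nonsingular, and the minimizer is unique. ∎

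**Lemma 2** *Take a centered binary or Gaussian tree with unit variances, positive interactions, and a non-edge $e$ with $|\gamma_e|>1$. Form a forest from $m$ independent copies and one isolated edge with unit variances and covariance $\delta>0$. If $\delta$ is sufficiently small, then $\limsup_n\Pr(\mathcal R_n)\le2^{-m}$.*

*Proof* Constants here may depend on the tree and on $K$. All $o_P$ terms are uniform in $(\lambda,\alpha)$. On $\mathcal R_n$, the successful minimizer also solves the problem restricted to $S$, which separates over components.

At the independence fit of the isolated pair, the derivative of $\ell^{(k)}$ in its edge parameter is minus twice the sample covariance. Its penalty is at least $\lambda\hat wK^{-1}\sum_k|\theta^{(k)}|$. Apart from an event of vanishing probability, selecting this edge therefore requires $\lambda\le3\delta$.

Now fix a copy. Let $W^{(k)}=\nabla\ell^{(k)}(\Theta^*)$ be its score, and collect the scores in $W=O_P(n^{-1/2})$. With probability tending to one, the loss is strongly convex on a fixed neighborhood of the truth, and the penalty is $C\lambda$-Lipschitz. For small $\delta$, convexity gives

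$$\|\hat\Theta-\Theta^*\|\le C(\lambda+\|W\|).$$

The classes are identical, so $\zeta^{(k)}=1+O(\delta)+o_P(1)$ on every true edge. Expand the gradient and use stationarity on $S$. Averaging over the classes gives

$$
\frac1K\sum_k\nabla_e\ell^{(k)}(\hat\Theta^{(k)})=Z-\lambda\{\gamma_e+O(\delta)+o_P(1)\}+o_P(n^{-1/2}),
$$

where $Z=K^{-1}\sum_k(W_e^{(k)}-Q_{eS}Q_{SS}^{-1}W_S^{(k)})$. Optimality against a common perturbation of all $\theta^{(k)}_e$ bounds the absolute value of the left side by $\lambda\hat w_e$. For small $\delta$, this forces

$$\operatorname{sign}(\gamma_e)\sqrt nZ\ge-o_P(1).$$

The variable $\sqrt nZ$ has a centered normal limit. To see that it is nondegenerate, write its summands as $v^\top\nabla\ell(\Theta^*;x)$ with $v\ne0$, and let $\Phi(x)$ be the vector of sufficient statistics. Differentiating $\mathbb E_\Theta\nabla\ell(\Theta;x)=0$ gives

$$\operatorname{Cov}(v^\top\nabla\ell,v^\top\Phi)=-v^\top Qv<0.$$

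The variables $Z$ of the $m$ copies are independent, which proves the claim. ∎

### S2 Estimates at One Binary Vertex

In a forest, sign changes of the variables make all interactions positive and leave $\gamma$ unchanged. We assume this from now on, and omit the stars.

Fix a nonisolated vertex $r$. In this section write $\vartheta_s=\theta_{rs}$ for $s\in\mathcal N(r)$, and put

$$h=\theta_r+\sum_s\vartheta_sx_s,\qquad D=1+d\beta^2.$$

In the model with $r$ deleted, its neighbors have a product law $P_0$. Their true law is proportional to $\cosh(h)P_0$. Let $\nu$ be the law proportional to $\operatorname{sech}(h)P_0$. Eliminating the intercept from the logistic Hessian gives

$$
H^r_{st}=A_r\operatorname{Cov}_\nu(x_s,x_t),\qquad A_r=\mathbb E\operatorname{sech}^2h=\frac{\mathbb E_0\operatorname{sech}h}{\mathbb E_0\cosh h}.\tag{9}
$$

Set $v_s=\operatorname{Var}_\nu(x_s)$ and $B=\sum_s\vartheta_s^2v_s\le d\beta^2$.

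We need an elementary fact about two spins with law proportional to $\exp(\eta x+\eta'x'+\vartheta xx')$:

$$
\text{the slope of }\mathbb E(x\mid x')\text{ equals }\vartheta\operatorname{Var}(x)e^{\epsilon}\text{ with }|\epsilon|\le4|\vartheta|.\tag{10}
$$

Indeed, the slope is $\vartheta\operatorname{sech}^2y$ and the variance is $\operatorname{sech}^2y'$ for some $y,y'$ within $|\vartheta|$ of $\eta$, and $\log\operatorname{sech}^2$ is 2-Lipschitz. Slopes multiply along a path and are at most one in absolute value. For small $\beta$, applying (10) to the last edge gives

$$
|b_{t|s}|\le2\beta\sigma_t^2\qquad(t\ne s).\tag{11}
$$

**Lemma 3** *There are absolute constants $c_0,c>0$ such that, if $\beta D^2\le c_0$, then $\sigma_s^2/2\le v_s\le2\sigma_s^2$,*

$$
|\operatorname{Cov}_\nu(x_s,x_t)|\le\frac{\vartheta_sv_s\vartheta_tv_t}{B+1/2}\qquad(s\ne t),\tag{12}
$$

*and*

$$
a\sigma_r^2\le A_r\le\sigma_r^2,\qquad\text{where }a=cD^{-1/2}e^{-d\beta^2/2}.\tag{13}
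$$

*Proof* Under both the true law and $\nu$, the half log-odds of $x_s$ is within $\beta$ of its value under $P_0$. Hence $v_s/\sigma_s^2\in[e^{-4\beta},e^{4\beta}]$.

For a set $I$ of at most two neighbors, let

$$
F_I(y)=\log\mathbb E_0\operatorname{sech}\Big(y+h-\sum_{s\in I}\vartheta_sx_s\Big),
$$

and put

$$\chi=-F_\emptyset''(0)=\mathbb E_\nu\operatorname{sech}^2h-\operatorname{Var}_\nu(\tanh h)\in[-1,1].$$

The same formula gives $-F_I''(y)$, with $h$ replaced by the shifted argument in both the integrands and the weight. For $|y|\le2\beta$, that argument is within $4\beta$ of $h$. The functions $\log\operatorname{sech}$, $\tanh$ and $\operatorname{sech}^2$ are Lipschitz, and the last two are bounded. Therefore $F_I''(y)=-\chi+O(\beta)$, with an absolute constant.

Under $\nu$, the pair $(x_s,x_t)$ is a two-spin model with interaction

$$
\frac14\int_{-\vartheta_s}^{\vartheta_s}\int_{-\vartheta_t}^{\vartheta_t}F''_{\{s,t\}}(y+y')\,dy'\,dy=-\vartheta_s\vartheta_t\{\chi+O(\beta)\}.
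$$

By (10),

$$
\operatorname{Cov}_\nu(x_s,x_t)=-\vartheta_sv_s\vartheta_tv_t\{\chi+O(\beta)\}.\tag{14}
$$

Also $\mathbb E_\nu(\tanh h\mid x_s)=-F'_{\{s\}}(\vartheta_sx_s)$, so $\operatorname{Cov}_\nu(x_s,\tanh h)=\vartheta_sv_s\{\chi+O(\beta)\}$. Summing these identities gives

$$
\operatorname{Cov}_\nu(h,\tanh h)=B\{\chi+O(\beta)\},\qquad \operatorname{Var}_\nu h=B\{1-\chi B+O(\beta(1+B))\}.
$$

Both $\tanh h$ and $h-\tanh h$ increase with $h$. Hence $0\le\operatorname{Cov}_\nu(h,\tanh h)\le\operatorname{Var}_\nu h$, and so

$$-C\beta\le\chi\le\frac1{1+B}+C\beta.$$

Since $(B+1/2)^{-1}-(B+1)^{-1}\ge1/(2D^2)$, equation (14) implies (12) when $c_0$ is small.

For (13), note first that $A_r=\mathbb E\operatorname{Var}(x_r\mid x_{\setminus r})\le\sigma_r^2$. Put $Y=h-\mathbb E_0h$ and $\pi_\pm=\Pr(x_r=\pm1)$. Given $x_r=\pm1$, the neighbors have law $P_\pm=P_0e^{\pm Y}/\mathbb E_0e^{\pm Y}$. Hoeffding's lemma bounds the normalizer by $e^{d\beta^2/2}$. Thus

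$$
\frac{A_r}{\sigma_r^2}=\sum_x\frac{P_+(x)P_-(x)}{\pi_+P_+(x)+\pi_-P_-(x)}\ge\sum_x\min\{P_+(x),P_-(x)\}\ge e^{-d\beta^2/2}\,\mathbb E_0e^{-|Y|}.
$$

It remains to show that, for small $\beta$,

$$
\mathbb E_0e^{-|Y|}\ge c(1+\operatorname{Var}_0Y)^{-1/2}.\tag{15}
$$

If $\operatorname{Var}_0Y\le1$, this follows from Jensen's inequality. Otherwise, the independent summands of $Y$ are bounded by $2\beta$, and the Berry–Esseen theorem gives $P_0(|Y|\le1)\ge(c'-C\beta)(\operatorname{Var}_0Y)^{-1/2}$. ∎

### S3 Proof of Proposition 1, Part 1

Lemma 3 applies when $d$ is large. Constants in this section may depend on $K$. Fix a class, and for $s,t\in\mathcal N(r)$ define

$$
\tilde H^r_{st}=A_r\Big(v_s\mathbb 1\{s=t\}-\frac{\theta_{rs}v_s\theta_{rt}v_t}{B+1/2}\Big),
$$

where $v$ and $B$ belong to the vertex $r$. Let $\tilde Q$ be the matrix of the system (4) with each $H^r$ replaced by $\tilde H^r$. Its off-diagonal entries are nonpositive. If $u$ solves (4) with $|f|\le w$, then (12) and the triangle inequality give $\tilde Q|u|\le w$.

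Put $y_r=\sqrt K\omega_r/\sigma_r^2$ and $L=2\sqrt K$. For either choice of weights, $\omega_r\le1$, $y_r\ge1$ and $v_ty_t\le L$. Define

$$
U_{rs}=y_ry_s+\theta_{rs}(My_r+My_s+M'),\qquad M=2Ld\beta,\quad M'=2MLd\beta^2.
$$

At the vertex $r$,

$$
\sum_t\theta_{rt}v_tU_{rt}\le Ld\beta\,y_r+MLd\beta^2+(My_r+M')B=(My_r+M')(B+1/2).
$$

It follows that

$$\sum_t\tilde H^r_{st}U_{rt}\ge A_rv_sy_ry_s\ge aw_{rs}/2.$$

Adding the two endpoints gives $\tilde QU\ge aw$. By the comparison principle,

$$
|u_{rs}|\le U_{rs}/a\le CD^2y_ry_s/a.\tag{16}
$$

Using (12) and (13) again,

$$
|g_{r\to s}|\le A_rv_s\Big(|u_{rs}|+2\beta^2\sum_tv_t|u_{rt}|\Big)\le CD^3\omega_r/a.
$$

Now apply (5), (6) and (11), together with $\sigma_t^2\le\sqrt K\omega_t$. We obtain

$$
\gamma\le C\beta D^{7/2}e^{d\beta^2/2}.
$$

If $d\beta^2\le\log d-9\log\log d$, the right side is at most $C(\log d)^{-1/2}$. This is smaller than $(1-\alpha)/(2\sqrt K)$ for large $d$.

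Under Assumption 1, (16) bounds the absolute row sums of the inverse of the system (4), uniformly in $p$. The intercept block of $Q_{SS}$ is diagonal with entries $A_r\ge a\sigma_r^2$, and the other blocks have bounded absolute row sums. Block inversion gives the constant $\Gamma$, and Lemma 1 completes the proof. ∎

### S4 Proof of Proposition 1, Part 2

The class of $(d,\beta)$-forests grows with $\beta$, so we may assume that $d\beta^2=\log d+C_0\log\log d$. We use a tree with zero node potentials and all interactions equal to $\beta$. Then $w=1$ and $P_0$ is uniform. The constants below are absolute and do not depend on $C_0$, provided that $d$ is large.

*One vertex.* Consider a vertex of degree $m\ge2$, and let $T$ be the sum of its neighboring spins. By (9), its matrix $H$ has diagonal entries $A$, off-diagonal entries $-A\xi$ and row sums $A\mu$, where

$$
A=\frac{\mathbb E_0\operatorname{sech}(\beta T)}{\cosh^m\beta},\qquad \mu=1-(m-1)\xi=\frac{\mathbb E_0[T^2\operatorname{sech}(\beta T)]}{m\,\mathbb E_0\operatorname{sech}(\beta T)}.
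$$

Since $\operatorname{sech}(\beta T)$ decreases in $T^2$, we have $0<\mu\le1$ and $0\le\xi<1/(m-1)$.

Suppose that $b=m\beta^2\ge1$. The atoms of $T$ under $P_0$ are at most $m^{-1/2}$. The sum of $(1+y^2)\operatorname{sech}y$ over a lattice of spacing $2\beta$ is at most $C/\beta$. Together with (15), these facts give

$$
cb^{-1/2}\le A\cosh^m\beta\le Cb^{-1/2},\qquad \mu\le C/b.\tag{17}
$$

*The tree.* Put $q=\lceil\beta^{-2}\rceil$. Choose an absolute integer $j_0\ge1$ so that (17) gives $\mu\le1/2$ whenever $b\ge j_0$. Let $J=\lfloor d/q\rfloor-j_0$, so that $2\le J\le D$ for large $d$.

The root $o$ has two children $i$ and $i'$. Each vertex at depth $j\in\{1,\dots,J\}$ has degree $(j_0+j)q\le d$, and the vertices at depth $J+1$ are leaves. Write $A_j,\xi_j,\mu_j$ for the values at depth $j$. We have $1\le q\beta^2\le2$ and $\cosh^q\beta\le e$. Hence (17) gives, for $1\le j\le J$,

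$$
\mu_j\le\min\{1/2,C/j\},\qquad \xi_j\le1/j,\qquad A_1\ge c,\qquad A_{j-1}\le CA_j.\tag{18}
$$

*Propagation.* Solve (4) with $f=1$. Its matrix has nonpositive off-diagonal entries and positive row sums, so $u\ge0$. By symmetry, $u$ has a single value $u_j$ on the edges between depths $j-1$ and $j$. For $2\le j\le J$, the equation is

$$
A_{j-1}\big[(\mu_{j-1}+\xi_{j-1})u_j-\xi_{j-1}u_{j-1}\big]+A_j\big[u_j-(1-\mu_j)u_{j+1}\big]=1.\tag{19}
$$

By (18), this implies $(1+C/j)u_j\ge(1-\mu_j)u_{j+1}$. After enlarging $C$, we get $u_j\ge e^{-C/j}u_{j+1}$.

The equation on the top edges is

$$A_0\mu_0u_1+A_1[u_1-(1-\mu_1)u_2]=1,$$

which gives $u_1\ge cu_2$. At the other end, (19) gives $(A_{J-1}+A_J)u_J\ge1$. The degree at depth $J$ exceeds $d-q$. Since $\log\cosh\beta\ge\beta^2/2-\beta^4/12$ and $d\beta^4\le1$,

$$u_J\ge c/A_J\ge c\cosh^{d-q}\beta\ge c'e^{d\beta^2/2}.$$

Multiplying these inequalities, we find an absolute constant $C_1$ with

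$$u_1\ge cD^{-C_1}e^{d\beta^2/2}.$$

*The false edge.* At the root, $A_0\mu_0=\operatorname{sech}^2\beta\,\operatorname{sech}2\beta\ge1/2$. By (4), $g_{i\to o}=g_{i'\to o}=1-A_0\mu_0u_1$. Equations (5) and (6) give

$$
\gamma_{ii'}=2\tanh\beta\,(1-A_0\mu_0u_1)\le2\beta-c\beta D^{-C_1}e^{d\beta^2/2}.
$$

Here $\beta e^{d\beta^2/2}\ge(\log d)^{C_0/2}$ and $D\le2\log d$. With $C_0=2C_1+2$, we get $\gamma_{ii'}<-1$ for all large $d$. Lemma 2 with $2^{-m}\le\varepsilon$ finishes the proof. ∎

### S5 Proof of Proposition 2

We may assume zero means, unit variances, edge correlations $\rho_{rs}\in(0,\beta]$, and $\beta\le1/2$. The precision matrix of a forest gives

$$
\theta_{rs}=\frac{\rho_{rs}}{1-\rho_{rs}^2},\qquad \kappa_r:=-\theta_{rr}=1+\sum_{s\in\mathcal N(r)}\theta_{rs}\rho_{rs}.
$$

Fix $r$, and let $\theta$ and $\rho$ be its vectors of edge parameters and correlations. Its neighbors have covariance $\Sigma=\operatorname{diag}(1-\rho_{rs}^2)+\rho\rho^\top$, and $\Sigma\theta=\kappa_r\rho$. The intercept is orthogonal to the other parameters. For a perturbation $u$ of $\theta$ and $y\kappa_r$ of $\kappa_r$, the conditional Fisher information is

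$$\kappa_r^{-1}(u-y\theta)^\top\Sigma(u-y\theta)+y^2/2.$$

Minimizing over $y$ gives, on $\mathcal N(r)$,

$$
H^r=\frac1{\kappa_r}\Big[\operatorname{diag}(1-\rho_{rs}^2)-\frac{\rho\rho^\top}{2\kappa_r-1}\Big].
$$

Put $m_r=\sum_s\rho_{rs}u_{rs}/(2\kappa_r-1)$, so that $\kappa_rg_{r\to s}=(1-\rho_{rs}^2)u_{rs}-\rho_{rs}m_r$. Eliminating $u_{rs}$ by (4) gives the first identity below. Multiplying by $\theta_{rs}$ and summing over $s$ gives the second:

$$
g_{r\to s}=\frac{\kappa_sf_{rs}+\rho_{rs}(m_s-m_r)}{\kappa_r+\kappa_s},\qquad m_r=\sum_s\theta_{rs}g_{r\to s}.\tag{20}
$$

Consequently,

$$
(\mathcal Lm)_r:=m_r+\sum_s\theta_{rs}\rho_{rs}\frac{m_r-m_s}{\kappa_r+\kappa_s}=\sum_s\frac{\theta_{rs}\kappa_sf_{rs}}{\kappa_r+\kappa_s}.\tag{21}
$$

*Part 1.* Let $|f|\le1$. Since $\sum_s\theta_{rs}^2\le4\kappa_r/3$, the right side of (21) is at most $\frac54\sqrt{d\kappa_r}$ in absolute value. Take $U_r=\kappa_r+\sqrt{\kappa_r}$. Then $U_s/(\kappa_r+\kappa_s)\le1+1/(2\sqrt{\kappa_r})$, so

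$$
(\mathcal LU)_r\ge U_r-(\kappa_r-1)\Big(1+\frac1{2\sqrt{\kappa_r}}\Big)\ge\frac{\sqrt{\kappa_r}}2.
$$

The comparison principle gives $|m_r|\le\frac52\sqrt d\,U_r\le5\sqrt d\,\kappa_r$. By (20),

$$
|g_{r\to s}|\le1+5\rho_{rs}\sqrt d.\tag{22}
$$

By (5) and (6), $\gamma\le2\beta(1+5\beta\sqrt d)$. This is at most $4/5$ when $\beta\le d^{-1/4}/5$, and Lemma 1 applies.

*Part 2.* Take a path $i-o-i'$ with both correlations equal to $\beta=3d^{-1/4}$. Attach $d-1$ leaves to each of $i$ and $i'$, with correlation $d^{-1/2}$. Let $f=1$ and $d\to\infty$. Then $\kappa_i=\kappa_{i'}\to2$, and $\kappa_r\to1$ at every other vertex.

By (20) and (22), $m_r=O(1)$ at $o$ and at the leaves. Equation (21) at $i$ becomes

$$\{4/3+o(1)\}\,m_i=\{1/3+o(1)\}\sqrt d.$$

Thus $m_i\sim\sqrt d/4$, and (20) gives $g_{i\to o}\sim-\beta\sqrt d/12$. It follows that

$$\gamma_{ii'}=2\beta g_{i\to o}\to-3/2.$$

Lemma 2 applies for all large $d$. ∎

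### S6 Proof of Proposition 3

The population Hessian of the loss in (7) is block diagonal, with one block for each vertex. Assumption 2 gives the expansion (8) for it. On a true edge, the penalty is smooth near the truth. At the truth, both of its partial derivatives equal $\lambda\hat w_{rs}\operatorname{sign}(\theta^*_{rs})/2$.

The fixed point argument of Lemma 1 therefore gives a restricted stationary point within $O(\lambda)$ of the truth. At this point, for each non-edge $(r,t)$,

$$
\Big(\frac{\partial\ell_r}{\partial\theta_{r\to t}},\frac{\partial\ell_t}{\partial\theta_{t\to r}}\Big)=-\frac{\lambda w_{rt}}2(\gamma_{r\to t},\gamma_{t\to r})+o_P(\lambda).
$$

The subdifferential of the penalty at a zero pair is the disc of radius $\lambda\hat w_{rt}/\sqrt2$. By hypothesis, the displayed vector lies in its interior with probability tending to one. Optimality and uniqueness follow as in Lemma 1.

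For the stated forests, (6) applies to every non-edge within a component. With standardized statistics it gives

$$|\gamma_{r\to t}|=|b_{t|s}|\,\sigma_s/\sigma_t=|\operatorname{Corr}(x_s,x_t)|<1.$$

Across components, $\gamma_{r\to t}=0$. ∎

## References

1. Bento J, Montanari A (2011) On the trade-off between complexity and correlation decay in structural learning algorithms. arXiv:1110.1769
2. Besag J (1974) Spatial interaction and the statistical analysis of lattice systems. J R Stat Soc Ser B 36(2):192–225
3. Chow CK, Liu CN (1968) Approximating discrete probability distributions with dependence trees. IEEE Trans Inf Theory 14(3):462–467
4. Friedman J, Hastie T, Tibshirani R (2010) Applications of the lasso and grouped lasso to the estimation of sparse graphical models. Technical report, Stanford University
5. Höfling H, Tibshirani R (2009) Estimation of sparse binary pairwise Markov networks using pseudo-likelihoods. J Mach Learn Res 10:883–906
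6. Lee JD, Hastie TJ (2015) Learning the structure of mixed graphical models. J Comput Graph Stat 24(1):230–253
7. Lee JD, Sun Y, Taylor JE (2015) On model selection consistency of regularized M-estimators. Electron J Stat 9(1):608–642
8. Lin L, Drton M, Shojaie A (2016) Estimation of high-dimensional graphical models using regularized score matching. Electron J Stat 10(1):806–854
9. Liu Q, Zhang Y (2023) Integrative structural learning of mixed graphical models via pseudo-likelihood. Stat Biosci. https://doi.org/10.1007/s12561-023-09367-9
10. Meinshausen N (2008) A note on the Lasso for Gaussian graphical model selection. Stat Probab Lett 78(7):880–884
11. Meinshausen N, Bühlmann P (2006) High-dimensional graphs and variable selection with the lasso. Ann Stat 34(3):1436–1462
12. Ravikumar P, Wainwright MJ, Lafferty JD (2010) High-dimensional Ising model selection using $\ell_1$-regularized logistic regression. Ann Stat 38(3):1287–1319
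13. Ravikumar P, Wainwright MJ, Raskutti G, Yu B (2011) High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. Electron J Stat 5:935–980
14. Voorman A, Shojaie A, Witten D (2014) Graph estimation with joint additive models. Biometrika 101(1):85–101
15. Wainwright MJ (2009) Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). IEEE Trans Inf Theory 55(5):2183–2202
16. Xue L, Zou H, Cai T (2012) Nonconcave penalized composite conditional likelihood estimation of sparse Ising models. Ann Stat 40(3):1403–1429
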